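# Dual equilibrium problems: how deep a behavioral trap a variational inequality must have

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a variational inequality on a convex body in $\mathbf R^n$, whose operator is continuous and otherwise arbitrary. Its dual (Minty) problem may have no solution, and we ask which share of the dual inequalities, measured by volume, can always be satisfied by a single point. This share is $2^{-n}$ on the ball, has exact order $(n\ln n)^{-1/2}$ on the simplex, and tends to zero with the dimension uniformly over all convex bodies. As an application to the behavioral traps of such problems, we show: i) how much lotteries improve on the share guaranteed by pure choices, and ii) that when a trap must also have a large source set, its guaranteed depth is exponentially small in $n$ on every convex body.

## 1 Introduction

Equilibria of finite games, of population games and of traffic networks, as well as first-order conditions in smooth optimization (see, for instance, Blum and Oettli (1994) and Hofbauer and Sandholm (2009)), lead to the equilibrium problem $EP(f,C)$:

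$$\text{Find } x^*\in C\quad\text{such that}\quad f(x^*,y)\ge 0\quad\forall\,y\in C. \tag{1}$$

Throughout the paper we assume only that

**H1.** $C\subset\mathbf R^n$ is a convex body, i.e., a compact convex set with nonempty interior;

**H2.** $f(x,y)=\langle T(x),y-x\rangle$, where $T:C\to\mathbf R^n$ is continuous.

Problem (1) then has a solution. The same cannot be said of the dual problem $DP(f,C)$:

$$\text{Find } y^*\in C\quad\text{such that}\quad f(x,y^*)\le 0\quad\forall\,x\in C. \tag{2}$$

In the literature, solvability of (2) is the usual substitute for monotonicity. It underlies the partial proximal methods of Konnov (2006) and Garcia Moreno et al. (2013). John (2001) showed that requiring it on every compact convex subset amounts to a generalized monotonicity property, and it fails in standard economic models; see Bichler and Hoehener (2026). Diakonikolas et al. (2021) weaken it by adding an error term to every inequality, which remains an assumption on $T$. Zhang et al. (2025) relax (1) instead, replacing the solution by a probability distribution.

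Following Soubeyran (2009), Garcia Moreno et al. (2013) describe a behavioral trap $y$ by two sets: a source set, on which $f(y,\cdot)\ge0$, and a deviation set, on which $f(\cdot,y)\le 0$. They regard the trap as deeper when these sets are larger, and they study the case where both are the whole of $C$. This suggests a question which, as far as we know, has not been considered: *how large can these sets be guaranteed to be, when nothing is assumed about $T$?*

We begin with the deviation set. Let $\delta(C)$ be the share of the volume of $C$ that the largest deviation set is guaranteed to cover. We prove that

1. $\delta(C)=2^{-n}$ for the ball (Corollary 3.1);
2. $\delta(C)$ has exact order $(m\ln m)^{-1/2}$ for the simplex with $m$ vertices (Theorem 3.2);
3. $\delta(C)=O\big((\ln\ln n)^2/\ln n\big)$, uniformly over all convex bodies (Theorem 3.3);
4. $\delta(C)=O\big(\sqrt m\,(\ln m)^4/n\big)$ for polytopes with $m$ facets, so that the simplex is optimal up to logarithms among polytopes with $O(n)$ facets (Proposition 3.1).

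The proofs use the fact that $\delta(C)$ is the supremum, over probability measures on $C$, of their mean half-space depth over $C$ (Theorem 3.1). The closest earlier work is that of Brazitikos et al. (2024), who estimate the mean depth of log-concave measures. Combined with the slicing theorem of Klartag and Lehec (2025), their bounds are exponentially small in $n$. Here the measure is arbitrary. Result 2 shows that exponential decay then fails, and result 3 shows that decay nevertheless persists.

From the behavioral viewpoint, we obtain two conclusions: **i)** with $m$ alternatives, pure choices guarantee a deviation set of order $1/m$ only, while lotteries on about $\sqrt{m/\ln m}$ alternatives attain the optimal order; **ii)** if the source set must be large too, the guaranteed depth is exponentially small in $n$ on every convex body, the simplex included.

Section 2 collects definitions and auxiliary results. Section 3 studies $\delta(C)$, first on the simplex and then on arbitrary convex bodies. Section 4 contains the application to behavioral traps, and Section 5 concludes. The bound for polytopes is proved in the annex.

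## 2 Preliminary Results

We denote by $\mu$ the uniform probability measure on $C$, by $o$ its centroid, and by $c_0,c_1,\dots$ positive absolute constants.

**Definition 2.1.** *The source set and the deviation set of $y\in C$ are*
$$S(y)=\{x\in C: f(y,x)\ge0\},\qquad D(y)=\{x\in C: f(x,y)\le 0\}.$$
*The guaranteed share of $C$ is*
$$\delta(C)=\inf_T\ \sup_{y\in C}\ \mu(D(y)),$$
*where $T$ runs over the continuous operators. We write $D_T(y)$ when the operator has to be specified.*

By Fatou's lemma, $y\mapsto\mu(D(y))$ is upper semicontinuous, so the supremum is attained. The next example explains assumption **H2**.

**Example 2.0.1.** *The bifunction $f(x,y)=\|x-y\|^2$ is continuous, convex in $y$ and zero on the diagonal, but $D(y)=\{y\}$ for all $y$. Hence no positive share can be guaranteed for general convex bifunctions.*

**Definition 2.2.** *(Tukey, 1975) Let $H(x,a)=\{y:\langle a,y-x\rangle\le0\}$. The half-space depth of $x$ with respect to a probability measure $\nu$ is $\varphi_\nu(x)=\inf_a\nu(H(x,a))$.*

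The sets $\{\varphi_\nu\ge t\}$ are closed and convex; see Nagy et al. (2019). If $\theta$ is an affine function with $\theta(x)\geq 0$, then $\varphi_\nu(x)\le\nu(\theta\ge0)$. For every $T$ and every $\nu$ on $C$, Fubini's theorem gives

$$\int\mu(D(y))\,d\nu(y)=\int\nu\big(H(x,T(x))\big)\,d\mu(x)\ge\int\varphi_\nu\,d\mu. \tag{3}$$

We measure the proximity of $x\in C$ to the boundary by
$$\rho(x)=\min\{\ell(x):\ \ell\text{ affine},\ \ell\ge0\text{ on }C,\ \ell(o)=1\}.$$
This function is one minus the gauge of $C$ centered at $o$. It is therefore continuous, and

$$\mu(\rho\ge s)=(1-s)^n,\qquad 0\le s\le1. \tag{4}$$

**Lemma 2.1.** *Let $\mu_P$ be the uniform probability measure on a convex body $P$ with centroid $b$.*

1. *(Grünbaum, 1960) Every closed half-space containing $b$ has measure at least $1/e$.*
2. *If $\ell$ is affine and nonnegative on $P$, then $\mu_P(\ell<s\,\ell(b))\le s$ for all $s>0$.*
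3. *If $G$ is positive and concave on the interior of $P$, with median $M$, then $\mu_P(G<sM)\le s$ for $s>0$, and $\mu_P(G>sM)\le2^{-s}$ for $s\ge1$.*

**Proof.** By the Brunn–Minkowski inequality, $\mu_P(G\ge t)$ and $\mu_P(G>t)$ are log-concave functions of $t$, equal to $1$ at $t=0$. Hence
$$\mu_P(G\ge st)\ge\mu_P(G\ge t)^s\quad(s\le1),\qquad \mu_P(G>st)\le\mu_P(G>t)^s\quad(s\ge1).$$
Since $e^{-s}\ge1-s$, the choice $t=M$ gives part 3. For part 2, if $\ell\not\equiv0$, take $G=\ell$ and $t=\ell(b)$ and use part 1. ■

**Lemma 2.2.** *For every Borel operator $T$ and every $\epsilon>0$, there is a continuous $T'$ such that $\mu(D_{T'}(y))\le\mu(D_T(y))+\epsilon$ for all $y\in C$.*

**Proof.** By the theorems of Lusin and Tietze, some continuous $T'$ agrees with $T$ outside a set of measure at most $\epsilon$. ■

The next lemma uses the square-root argument of Kakutani (1948).

**Lemma 2.3.** *Let $k\ge2$, let $G_0,\dots,G_{k+1}$ be a positive martingale with filtration $\{\mathcal F_j\}$, and put $p_j=\mathbf P(G_{j+1}\le G_j/4\mid\mathcal F_j)$. Then*
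$$\sum_{j=0}^{k-1}\mathbf E\big[p_j\,\mathbf 1\{G_{k+1}\ge k^{-2}G_j\}\big]\le1+16\ln k.$$

**Proof.** The ratio $w=G_{j+1}/G_j$ has conditional mean $1$, so
$$\mathbf E[\sqrt w\mid\mathcal F_j]=1-\tfrac12\mathbf E[(1-\sqrt w)^2\mid\mathcal F_j]\le e^{-p_j/8}.$$
Put $P_j=p_j+\dots+p_{k-1}$. Successive conditioning gives $\mathbf E\big[\sqrt{G_{k+1}/G_j}\;e^{P_j/8}\big]\le1$. By Markov's inequality,
$$\mathbf P\big(G_{k+1}\ge k^{-2}G_j,\ P_j>16\ln k\big)\le1/k.$$
These events contribute at most $1$ to the sum. On the other hand, the sum of the $p_j$ over the indices with $P_j\le16\ln k$ never exceeds $16\ln k$. ■

The following result combines Theorems 1.1 and 1.3 of Brazitikos et al. (2024) with the boundedness of the isotropic constant, proved by Klartag and Lehec (2025). We use it only in Section 4.

**Proposition 2.1.** *There are absolute constants $c_1,c_2,n_0$ such that every convex body of dimension $n\ge n_0$ satisfies*
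$$e^{-c_1n}\le\int\varphi_\mu\,d\mu\le e^{-c_2n}.$$

## 3 The guaranteed share and its size

We first show that nothing is lost in (3). Randomized operators are eliminated by Lyapunov's convexity theorem, as in Dvoretzky et al. (1951).

**Theorem 3.1.** *For every convex body $C$,*
$$\delta(C)=\sup_\nu\int\varphi_\nu\,d\mu,$$
*where $\nu$ runs over the Borel probability measures on $C$. The supremum does not change if only finitely supported measures are allowed.*

**Proof.** By (3), it suffices to prove $\delta(C)\le v$, where $v$ is the supremum over finitely supported measures.

Fix $r>0$ and a finite set $Y\subset C$ such that every point of $C$ is within distance $r$ of $Y$. For a Borel operator $T$ with $\|T(x)\|=1$ for all $x$, define $u(T)\in[0,1]^Y$ by
$$u_y(T)=\mu\{x:\langle T(x),y-x\rangle\le r\}.$$
Then $\sup_{y\in C}\mu(D_T(y))\le\max_{y\in Y}u_y(T)$.

The vectors $u(T)$ form a convex set. Indeed, given $T_0,T_1$ and $s\in(0,1)$, Lyapunov's theorem yields a Borel set $E$ containing the fraction $s$ of each of the $2|Y|$ sets that define $u(T_0)$ and $u(T_1)$. The operator equal to $T_1$ on $E$ and to $T_0$ elsewhere has the vector $su(T_1)+(1-s)u(T_0)$. The minimax theorem now gives

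$$\inf_T\max_{y\in Y}u_y(T)=\max_{\nu\text{ on }Y}\ \inf_T\sum_{y\in Y}\nu(y)u_y(T)=\max_{\nu\text{ on }Y}\int\psi_\nu\,d\mu, \tag{5}$$

where $\psi_\nu(x)=\min_{\|a\|=1}\nu\{y:\langle a,y-x\rangle\le r\}$. For the last equality, note that this minimum is attained in a fixed countable dense set of directions, because $Y$ is finite. A minimizer can thus be chosen measurably.

The set $K_t=\{x\in C:\psi_\nu(x)\ge t\}$ is convex, being an intersection of $C$ with half-spaces. If it contains the closed ball of radius $r$ about $x$, then testing each unit vector $a$ at the point $x-ra$ gives $\varphi_\nu(x)\ge t$. The remaining points of $K_t$ have volume at most $r$ times the surface area of $K_t$, which is at most that of $C$. Integrating over $t\in[0,1]$, we obtain
$$\int\psi_\nu\,d\mu\le v+r\,\frac{\operatorname{area}(\partial C)}{\operatorname{vol}(C)}.$$
The result follows from (5) and Lemma 2.2 on letting $r\to0$. ■

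**Corollary 3.1.** *If $C$ is the Euclidean unit ball, then $\delta(C)=2^{-n}$.*

**Proof.** For $T(x)=-x$, the set $D(y)$ is the ball with diameter $[0,y]$, whose measure is $(\|y\|/2)^n\le 2^{-n}$. Let $\nu$ be uniform on the unit sphere. For $x\neq0$, the half-space $H(x,-x)$ cuts the smallest cap among all $H(x,a)$. So (3) is an equality, and $\int\varphi_\nu\,d\mu=2^{-n}$. ■

### 3.1 The share on the simplex

Let $\Delta_m=\{x\in\mathbf R^m_+:\sum_ix_i=1\}$, regarded as a convex body in its affine hull. We write $x(J)=\sum_{i\in J}x_i$, and we call a point $s$-sparse if it has at most $s$ nonzero coordinates.

**Theorem 3.2.** *Let $m\ge2$, $C=\Delta_m$, and*
$$\gamma_s=\min\Big\{\frac sm,\ \frac1{\sqrt{m\ln m}}\Big\},\qquad s=1,\dots,m.$$
*Then,*

1. *for every continuous $T$ and every $s$, some $s$-sparse $y\in C$ satisfies $\mu(D(y))\ge c_3\gamma_s$;*
2. *there is a continuous $T$ such that, for every $s$, all $s$-sparse $y\in C$ satisfy $\mu(D(y))\le14\gamma_s$.*

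*In particular,*
$$\frac{c_3}{\sqrt{m\ln m}}\le\delta(\Delta_m)\le\frac{14}{\sqrt{m\ln m}}.$$

**Proof.** *Part 1.* Call $x\in C$ regular if

$$\max_ix_i\le\frac{6\ln m}m\qquad\text{and}\qquad x(J)\ge\frac1{40}\Big(\frac{|J|}m\Big)^2\quad\forall\,J\subset\{1,\dots,m\}. \tag{6}$$

Since $\mu(x_i>t)\le e^{-tm/2}$, the first condition fails with probability at most $m^{-2}\le1/4$. If $1\le|J|=j<m$, then $x(J)$ is distributed as the $j$th smallest of $m-1$ independent uniform variables on $[0,1]$. Hence $\mu(x(J)<t)\le\binom mj t^j$, and the second condition fails with probability at most
$$\sum_{j=1}^{m-1}\binom mj^2\Big(\frac{j^2}{40m^2}\Big)^j\le\sum_{j\ge1}\Big(\frac{e^2}{40}\Big)^j<\frac14.$$
Thus the regular points have measure at least $1/2$.

Put $K=\min\{s,\lfloor\sqrt{m/\ln m}\rfloor\}$, so that $K\ge m\gamma_s/2$. Draw $k$ uniformly from $\{1,\dots,K\}$, draw $k$ vertices of $C$ independently and uniformly, and let $\nu$ be the law of their average. This measure is carried by finitely many $s$-sparse points. By (3), it suffices to show that

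$$\varphi_\nu(x)\ge\frac{c_0K}{4m}\quad\text{for every regular }x,\qquad c_0=\frac1{30720}. \tag{7}$$

On $C$, each set $H(x,b)$ has the form $\{y:\langle a,y\rangle\ge0\}$ with $\langle a,x\rangle=0$. We may suppose $a\ne0$. As all the $x_i$ are positive, we can normalize $a$ so that its positive and negative parts satisfy
$$\langle a^+,x\rangle=\langle a^-,x\rangle=1.$$
Let $\xi,\xi_1,\xi_2,\dots$ be independent, uniformly chosen coordinates of $a$.

Apply (6) to $J=\{i:a_i^->t\}$, for which $t\,x(J)\le1$. This gives $\mathbf P(\xi^->t)\le\sqrt{40/t}$, and so $\mathbf E\min\{\xi^-,t\}\le2\sqrt{40t}$. Markov's inequality for the sum of the truncated variables yields

$$\mathbf P(\xi_1^-+\dots+\xi_k^->t)\le2k\sqrt{40/t}. \tag{8}$$

Put $t_k=2560(k-1)^2$ and $\pi_k=\mathbf P(\xi\ge t_k)$. For $k\ge2$, consider the events
$$\Big\{\max_{i\le k}\xi_i\ge t_k\Big\}\qquad\text{and}\qquad\Big\{\sum_{i\le k}\xi_i^-\le t_k\Big\}.$$
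The first has probability at least $\frac12\min\{1,k\pi_k\}$. The second has probability at least $\frac12$, by (8) and $t_k\ge640k^2$. Both are increasing in the independent variables $\xi_i$, so they are positively correlated (Harris, 1960). On their intersection, $\xi_1+\dots+\xi_k\ge0$. Therefore
$$\mathbf P(\xi_1+\dots+\xi_k\ge0)\ge\tfrac14\min\{1,k\pi_k\},$$
and this also holds for $k=1$, because $t_1=0$. Averaging over $k$, we get

$$\nu\{y:\langle a,y\rangle\ge0\}\ge\frac1{4K}\min\Big\{1,\sum_{k=1}^Kk\pi_k\Big\}. \tag{9}$$

If $\pi_K>0$, then $\pi_k\ge1/m$ for all $k\le K$, and $\sum k\pi_k\ge K^2/(2m)$. If $\pi_K=0$, then by the first condition in (6),
$$\frac1{6\ln m}\le\mathbf E\,\xi^+\le\sum_{k<K}(t_{k+1}-t_k)\pi_k\le5120\sum_{k<K}k\pi_k.$$
Since $1/\ln m\ge K^2/m$, in both cases $\sum k\pi_k\ge c_0K^2/m$. This lower bound is less than $1$, so (7) follows from (9).

*Part 2.* Almost every $x$ has distinct positive coordinates. Let $i$ be the index of the largest one. Let $r=r(x)\le m-1$ be the greatest integer such that the $r$ smallest coordinates have sum less than $x_i$, and let $J$ be the set of their indices. Define
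$$T(x)=\sum_{j\in J}e_j-e_i.$$
If $x\in D(y)$, then $y(J)-y_i\le x(J)-x_i<0$.

Fix $y$ and condition on the ordered values of the coordinates of $x$, which determine $r$. The pair $(i,J)$ is then uniformly distributed. Given also the set $J\cup\{i\}$, at most one of the $r+1$ possible choices of $i$ satisfies $y_i>y(J)$. This inequality also requires $y_i>0$. Hence, for $s$-sparse $y$,

$$\mu(D(y))\le\min\Big\{\frac sm,\ \int\frac{d\mu}{r+1}\Big\}. \tag{10}$$

To estimate the integral, write $x_j=E_j/\sum_lE_l$ with independent standard exponential variables $E_j$, and put $u=\sqrt{(\ln m)/m}\le1$. The number of indices with $E_j\le u$ is binomial with mean at least $mu/2$. By Chebyshev's inequality, it is less than $mu/4$ with probability at most $8/(mu)$. Moreover,
$$\mathbf P\big(\max_jE_j\le\tfrac12\ln m\big)\le e^{-\sqrt m}\le\frac1{mu}.$$
Outside these two events, the $\lfloor mu/4\rfloor$ smallest variables have sum at most $\frac14\ln m$, which is less than the largest one. So $r+1\ge mu/4$ there. The integral in (10) is therefore at most $13/(mu)=13/\sqrt{m\ln m}$. Lemma 2.2 with $\epsilon=1/m\le\gamma_s$ completes the proof. ■

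**Remark 3.1.** *The measure $\nu$ in part 1 does not depend on $T$. Estimate (7) is related to the Manickam–Miklós–Singhi problem of counting the nonnegative $k$-sums of a vector with nonnegative sum; see Alon et al. (2012). Here only a weighted sum of the coordinates is known to vanish, and $k$ is random.*

### 3.2 The share on arbitrary convex bodies

The guarantee on the simplex decays slowly. We now show that no choice of feasible sets makes it independent of the dimension.

**Theorem 3.3.** *Let $C\subset\mathbf R^n$ be a convex body, and let $k\ge2$ be an integer with $(2k)^{4k}\le n$. Then*

$$\delta(C)\le\frac{7+16\ln k}{k}+e^{-\sqrt n/2}. \tag{11}$$

*Consequently, $\delta(C)\le c_4(\ln\ln n)^2/\ln n$ for every convex body of dimension $n\ge3$.*

The proof compares two branches of a tree of partitions of $C$, a device suggested by Bourgain's (1986) theorem on embeddings of trees. Its first step uses the empirical likelihood weights of Owen (1990).

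**Proof.** By Theorem 3.1, we have to bound $\int\varphi_\nu\,d\mu$ for a measure $\nu$ with finite support $Y\subset C$. The depth vanishes outside $\operatorname{conv}Y$. If this set has empty interior, the integral is zero. Otherwise, replacing $C$ by $\operatorname{conv}Y$ can only increase the integral. We therefore assume $C=\operatorname{conv}Y$.

*Step 1: weights.* For an interior point $x$, maximize $\int\ln g\,d\nu$ over the positive functions $g$ on $Y$ such that $\int g\,d\nu=1$ and $\int y\,g(y)\,d\nu(y)=x$. There is a unique maximizer $g(x,\cdot)$. The multiplier rule gives $g(x,y)=1/\Lambda_x(y)$ for an affine function $\Lambda_x$, which depends continuously on $x$ by the implicit function theorem. The constraints mean that

$$\int\ell(y)\,g(x,y)\,d\nu(y)=\ell(x)\quad\text{for every affine }\ell. \tag{12}$$

In particular $\Lambda_x(x)=1$. The affine function $\ell-\ell(x)\Lambda_x$ thus vanishes at $x$, and

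$$\varphi_\nu(x)\le\nu\{y:\ \ell(y)\,g(x,y)\ge\ell(x)\}\quad\text{for every affine }\ell. \tag{13}$$

*Step 2: partitions.* Cut $C$ into two cells of equal volume by a hyperplane orthogonal to a coordinate axis. Repeat this in every cell, using the axes cyclically. Each cut multiplies the width along its axis by at most $2^{-1/n}$, because a homothetic copy of the cell with this ratio, placed at either end, already has half of the volume. So the diameters of the cells tend to zero uniformly.

For almost every $x$, let $a_r(x)$ be the centroid of the cell of generation $r$ that contains $x$. By Lemma 2.1(2), the mean of a nonnegative affine function over half of a cell is at least one quarter of its mean over the cell. Hence

$$\rho(a_{r+1}(x))\ge\rho(a_r(x))/4. \tag{14}$$

Put $B=4k^2$, so that $B^{-k}\ge n^{-1/2}$. Choose a generation $R$ such that $\rho$ oscillates by at most $\frac12n^{-1/2}$ on each of its cells. For $j=0,\dots,k$, stop the subdivision along each branch at the first generation $r$ with $\rho(a_r)\le B^{-j}$, or at generation $R$ if this comes first. We obtain finite partitions $\mathcal P_0,\dots,\mathcal P_k$ of $C$ into convex bodies, each refining the preceding one. Let $b_j(x)$ be the centroid of the cell of $\mathcal P_j$ that contains $x$.

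Let $\Omega=\{\rho<\frac12n^{-1/2}\}$. By (4), $\mu(C\setminus\Omega)\le e^{-\sqrt n/2}$. For $z\in\Omega$ we have $\rho(a_R(z))\le B^{-k}$, and then (14) gives
$$B^{-j}/4\le\rho(b_j(z))\le B^{-j},\qquad j=0,\dots,k.$$
For $j<k$, take an affine function attaining the minimum that defines $\rho(b_{j+1}(z))$, and rescale it. This yields an affine function $\ell\ge0$ on $C$, depending only on the cell of $z$ in $\mathcal P_{j+1}$, such that

$$\ell(b_j(z))=1,\qquad\ell(b_{j+1}(z))\le4/B=k^{-2}. \tag{15}$$

*Step 3: a half-space of small measure.* Let $G_j(x,y)$ be the mean of $g(\cdot,y)$ over the cell of $\mathcal P_j$ that contains $x$. For each $y\in Y$, the sequence $G_0,\dots,G_k,g$ is a positive martingale on $(C,\mu)$. Let $p_j(x,y)$ be the conditional probabilities associated with it in Lemma 2.3.

Fix $j<k$. Choose a cell of $\mathcal P_j$ according to its measure, and choose $x$ and $z$ independently and uniformly in it. Both points have law $\mu$, and we write $G_j(y)$ for $G_j(x,y)=G_j(z,y)$. Suppose that $z\in\Omega$, and take $\ell$ from (15). Averaging (12) over cells gives

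$$\int\ell(y)\,G_j(y)\,d\nu(y)=1,\qquad\int\ell(y)\,G_{j+1}(z,y)\,d\nu(y)\le k^{-2}. \tag{16}$$

Given $z$, Lemma 2.1(2) shows that $\ell(x)\ge1/k$ except with probability at most $1/k$. When $\ell(x)\ge1/k$, inequality (13) gives $\varphi_\nu(x)\le\nu(W)$, where
$$W=\{y\in Y:\ \ell(y)\,g(x,y)\ge1/k\}.$$
Let $Q=\{y\in Y:G_{j+1}(z,y)\le G_j(y)/4\}$. We cover $W$ by three sets.

- The points with $\ell(y)G_j(y)>k$ have $\nu$-measure at most $1/k$, by (16).
- The set $W\setminus Q$ has measure at most $k\int_{Y\setminus Q}\ell(y)g(x,y)\,d\nu(y)$. Given $z$, the mean of this bound is
$$k\int_{Y\setminus Q}\ell(y)G_j(y)\,d\nu(y)\le4k\int\ell(y)G_{j+1}(z,y)\,d\nu(y)\le\frac4k.$$
- Every remaining point of $W$ satisfies both $y\in Q$ and $g(x,y)\ge k^{-2}G_j(y)$. Given the cell, the first condition depends only on $z$ and has probability $p_j$, while the second depends only on $x$.

Adding these contributions, we obtain
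$$\int\varphi_\nu\,d\mu\le e^{-\sqrt n/2}+\frac6k+\iint p_j(x,y)\,\mathbf 1\{g(x,y)\ge k^{-2}G_j(x,y)\}\,d\mu(x)\,d\nu(y).$$
Now average over $j=0,\dots,k-1$ and apply Lemma 2.3 for each $y$. This proves (11).

For large $n$, the greatest admissible $k$ has order $\ln n/\ln\ln n$, which gives the last assertion. The remaining dimensions are covered by enlarging $c_4$. ■

Theorems 3.1 and 3.3 give a statement about depth alone.

**Corollary 3.2.** *Let $\nu$ be any compactly supported probability measure on $\mathbf R^n$, $n\ge3$, that is not carried by a hyperplane. The mean of $\varphi_\nu$ over the convex hull of its support is at most $c_4(\ln\ln n)^2/\ln n$.*

When $C$ is defined by few constraints, the bound comes close to the value for the simplex. The proof is in the annex.

**Proposition 3.1.** *If $C\subset\mathbf R^n$ is an $n$-dimensional polytope with $m$ facets, then $\delta(C)\le c_5\sqrt m\,(\ln m)^4/n$.*

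## 4 Application: How deep a behavioral trap can be guaranteed

In the model of Garcia Moreno et al. (2013), $A(x,y)=f(y,x)$ is the advantage of moving from $x$ to $y$. Thus $S(y)$ consists of the positions from which the agent is willing to come to $y$, and $D(y)$ of those to which leaving brings no gain. We keep assumptions **H1**–**H2**, and we call $\min\{\mu(S(y)),\mu(D(y))\}$ the *depth* of the trap $y$.

**Pure choices and lotteries** A point of $\Delta_m$ is a lottery over $m$ alternatives. By Theorem 3.2, the deviation set guaranteed by lotteries on $s$ alternatives grows in proportion to $s$, up to constants, until $s$ reaches $\sqrt{m/\ln m}$. Further diversification gains at most a constant factor.

**Population games** For a game with $m$ strategies and continuous payoff vector $V(x)$, take $T=-V$. Then $x\in D(y)$ means that, in the population $x$, the mixed strategy $y$ earns at least the average payoff. Solutions of (2) are the globally neutrally stable states of Hofbauer and Sandholm (2009), and they need not exist. By Theorem 3.2, some mixed strategy always earns at least the average payoff in a share $c_3(m\ln m)^{-1/2}$ of all populations, and this order cannot be improved.

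**Traps that are also easy to reach** For deviation sets, the simplex is exponentially better than the ball. The next result shows that once the source set is taken into account, the guarantee is exponentially small on every convex body.

**Theorem 4.1.** *Let $C\subset\mathbf R^n$ be a convex body and $\bar\varphi=\int\varphi_\mu\,d\mu$. Then,*

1. *for every continuous $T$, some $y\in C$ satisfies $\mu(S(y))\ge1/e$ and $\mu(D(y))\ge\bar\varphi/2$;*
2. *there is a continuous $T$ for which every $y\in C$ has depth at most $4\sqrt{n+1}\;\bar\varphi^{1/4}$.*

*Consequently, when $n$ exceeds an absolute constant, the guaranteed depth lies between $e^{-c_6n}$ and $e^{-c_7n}$ for every $C$.*

**Proof.** Let $Z=\{y\in C:o\in S(y)\}$. This set is compact and contains $o$. By Lemma 2.1(1), $\mu(S(y))\ge1/e$ for all $y\in Z$. Let $d$ be the maximum of $\mu(D(y))$ on $Z$. Since $C\setminus Z\subset D(o)$, inequality (3) gives
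$$\bar\varphi\le\int\mu(D(y))\,d\mu(y)\le d+\mu(C\setminus Z)\le2d.$$
This proves part 1.

For part 2, put $\eta=\sqrt{\bar\varphi}$ and $\theta=\sqrt{(n+1)\eta}$. We may suppose $\theta<1$. The closed set $K=\{x\in C:\varphi_\mu(x)\ge\eta\}$ has measure at most $\eta$. Its complement in $C$ is the union of the relatively open sets $\{x\in C:\mu(H(x,a))<\eta\}$, $\|a\|=1$.

A partition of unity gives a continuous operator $T_0$ on $C\setminus K$ such that $T_0(x)$ is a convex combination of unit vectors $a$ with $\mu(H(x,a))<\eta$. By Carathéodory's theorem, $H(x,T_0(x))$ lies in the union of at most $n+1$ of these half-spaces. It therefore has measure at most $\theta^2$ and does not meet $K$. Define
$$D_0(y)=\{x\in C\setminus K:y\in H(x,T_0(x))\},\qquad U=\{y\in C:\mu(D_0(y))\ge\theta\}.$$
The set $U$ is closed and disjoint from $K$. By Fubini's theorem and Markov's inequality, $\mu(U)\le\theta$. Choose $\epsilon>0$ such that the closed $\epsilon$-neighborhood $U_\epsilon$ has measure at most $2\theta$. Put $T=0$ on $K$ and
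$$T(x)=\operatorname{dist}(x,K)\,\big(\operatorname{dist}(x,U)-\epsilon\big)\,T_0(x),\qquad x\in C\setminus K,$$
where a factor is omitted if the corresponding set is empty. This operator is continuous.

If $y\in U$, then $T(y)$ is a negative multiple of $T_0(y)$. So $S(y)=C\cap H(y,T_0(y))$, which has measure at most $\theta^2$. If $y\notin U$, then $D(y)\subset K\cup U_\epsilon\cup D_0(y)$, which has measure at most $\eta+3\theta\le4\theta$. This proves part 2. The last assertion follows from Proposition 2.1. ■

## 5 Conclusions

We have measured how much of the dual problem can always be solved, for continuous variational inequalities on convex bodies. The guaranteed share is known exactly for the ball and up to absolute constants for the simplex, and it tends to zero with the dimension for all feasible sets. Behavioral traps of positive depth always exist, but the guaranteed depth is exponentially small.

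We have not identified the best feasible set. The supremum of $\delta(C)$ over convex bodies in $\mathbf R^n$ lies between constant multiples of $(n\ln n)^{-1/2}$ and $(\ln\ln n)^2/\ln n$. Proposition 3.1 closes this gap, up to logarithms, for polytopes with $O(n)$ facets, and the general case remains open.

## A How the number of constraints bounds the guaranteed share

**Proof of Proposition 3.1.** Write $C=\{x:\ell_i(x)\ge0,\ i=1,\dots,m\}$ with affine $\ell_i$ and $\ell_i(o)=1$, so that $\rho=\min_i\ell_i$. For an interior point $x$, the affine function
$$F_x(y)=\sum_{i=1}^m\frac{\ell_i(y)}{\ell_i(x)^2}$$
is positive on $C$. For interior $x$ and $z$, the function $y\mapsto F_z(y)F_x(x)-F_x(y)F_z(x)$ is affine and vanishes at $x$. Let $x$ and $z$ be independent with law $\mu$. By Theorem 3.1 and Fubini's theorem, it suffices to bound, for each fixed $y\in C$, the probability of the event

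$$F_z(y)F_x(x)\ge F_x(y)F_z(x). \tag{17}$$

The function $G(x)=F_x(y)^{-1/2}$ is positive and concave, being a multiple of a weighted power mean of order $-2$ of affine functions. Let $M$ be its median. Choose $i=i(z)$ with $\ell_i(z)=\rho(z)$. Since $F_z(x)\ge\ell_i(x)/\rho(z)^2$, the event (17) implies

$$G(z)\le G(x)\,\rho(z)\,w,\qquad w=\Big(\frac1{\ell_i(x)}\sum_{j=1}^m\frac1{\ell_j(x)}\Big)^{1/2}. \tag{18}$$

Put $L=\ln m$ and recall that $m>n$. By (4) and Lemma 2.1(3), each of the events
$$\rho(z)>L/n,\qquad\rho(x)<m^{-2},\qquad G(x)>2LM,\qquad G(z)<M/m$$
has probability at most $1/m$. Outside them, (18) gives $w\ge nG(z)/(2L^2M)$.

A positive random variable $\xi$ with $\mathbf P(\xi<s)\le s$ for all $s>0$ satisfies
$$\mathbf E[\xi^{-1}\mathbf 1\{\xi\ge\epsilon\}]\le1+\ln(1/\epsilon),\qquad0<\epsilon\le1.$$
By Lemma 2.1, this applies to each $\ell_j(x)$ and to $G(z)/M$. Together with the Cauchy–Schwarz inequality, it gives
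$$\mathbf E\big[w\,\mathbf 1\{\rho(x)\ge m^{-2}\}\mid z\big]\le\sqrt m\,(1+2L),\qquad\mathbf E\Big[\frac M{G(z)}\,\mathbf 1\{G(z)\ge M/m\}\Big]\le1+L.$$
Apply Markov's inequality for fixed $z$, and then integrate over $z$. The probability of (17) is at most
$$\frac4m+\frac{2L^2(1+2L)(1+L)\sqrt m}{n},$$
which is at most $c_5\sqrt m\,L^4/n$. ■
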